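# Sketch once: High-accuracy minimax approximation from sketch-and-solve nullspace computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawson's iteration computes minimax approximations by solving a sequence of reweighted least-squares or nullspace problems with a tall matrix. If these problems are solved by sketch-and-solve, one expects the distortion of the sketch to limit the final accuracy. We show that this limit disappears when the same sketch is used at every step, because the weights compensate for it. For nondegenerate real linear problems, the exact minimax solution is a locally attracting fixed point of the damped iteration for every sketch that is injective on the extremal points. Under a restricted isometry condition, it is the only possible limit. For complex and rational problems, we prove geometric convergence down to the non-circularity of the error curve, under a stability condition that does not involve the sketch. The sketch size is independent of both the accuracy and the number of sample points. For rational approximation on small disks, we verify the hypotheses from uniform weights and prove that redrawing the sketch destroys the effect.

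## 1. Introduction

The cheapest way to approximate the minimum right singular vector of a tall matrix is *sketch-and-solve*: multiply by a random matrix $S$ with few rows, and take the minimum right singular vector of the product [PN23]. The accuracy is tied to the distortion of $S$, so each further digit requires a much larger sketch. Epperly, Park, and Nakatsukasa [EPN26] overcome this by refining the vector with a preconditioned eigensolver, RLOBPCG. They apply their method inside the AAA-Lawson algorithm for rational minimax approximation [NT20]. Plain sketch-and-solve appears in that experiment as a baseline, from which no minimax approximant is expected.

This paper asks whether that expectation is justified. Lawson's iteration has no use for the singular vectors themselves. It changes the weights until the true error is level, and it does not matter which weights achieve this. *Can the weights cancel the error of the sketch?* They can, provided that the sketch is held fixed.

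Let $A,B$ be real or complex $m\times n$ matrices, and define the error vector $e(v)=Av/Bv$. Products, quotients, and functions of vectors are taken entrywise. To approximate $f$ by $p/q$ at $m$ points, let $v$ hold the coefficients of $p$ and $q$, let $Av$ hold the values of $fq-p$, and let $Bv$ hold the values of $q$. The *frozen-sketch Lawson iteration* is as follows.

1. **Draw one sketch.** Generate a $d\times m$ matrix $S$ and choose weights $w_0$.
2. **Iterate.** For $t=0,1,2,\dots$, with $W_t=\operatorname{diag}(w_t)$:
   - **Sketch and solve.** Let $v_t$ minimize $\|SW_t^{1/2}Av\|$ subject to $\|v\|=1$.
   - **Reweight.** Set $w_{t+1}=w_t\,|e(v_t)|^\beta$.

The exponent is $\beta=1$ unless stated otherwise, and the scale of the weights is irrelevant. Taking $S=\mathrm I$ gives the *exact iteration*. In the *linear problem*, the last column of $A$ holds the data, $Bv=v_n\mathbf 1$, and the constraint is $v_n=1$. Each step is then a least-squares solve.

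Convergence analyses of Lawson's iteration assume exact solves [Law61, Cli72, ZH24]. Related multiplicative weight methods allow inexact or sketched steps, with an inner tolerance that shrinks with the target accuracy [CKMST11, AJK24]. Iterative sketching attains high accuracy by using exact gradients [PW16], and in that setting fresh sketches can be an advantage [MLD26]. Clarkson's algorithm [Cla95] finds exact solutions by reweighting, but it solves a linear program on each sample. The closest work is [PN23], which reuses a sketch across AAA steps to save time, with guarantees limited by the distortion. We know of no earlier result in which Lawson's iteration removes the sketch-and-solve error.

### 1.1. Illustrative example

Fit a real constant $x$ to the data $(1,-1)$, so that the minimax solution is $x=0$. Take $S=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, for which $S^*S$ has condition number about $6.9$. With $\theta^2$ the ratio of the two weights, one step is

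$$x=\frac{2\theta^2-1}{2\theta^2+2\theta+1},\qquad \theta^2\leftarrow\frac{\theta(\theta+1)}{2\theta+1}.$$

From equal weights, the iterates are $0.200,\ 0.084,\ 0.035,\ 0.014,\dots$, and they converge to $0$. The limiting weights are in the ratio $1:2$ instead of $1:1$. The sketch has changed the weights but not the answer.

Some hypothesis is needed. If $x$ may be complex and $(S^*S)_{12}$ is not real, then $x$ has a nonzero imaginary part for all positive weights.

### 1.2. Summary of theoretical results

We first introduce local coordinates. Fix weights $w$ such that $W^{1/2}A$ has full column rank, and consider only the rows in the support of $w$. Fix a unit vector $v^\circ$ such that $Av^\circ$ and $Bv^\circ$ have no zero entries on these rows. Let $\pi$ be the probability vector proportional to $w|Av^\circ|^2$, and put $\Pi=\operatorname{diag}(\pi)$. For a matrix $X$ whose $n-1$ columns span the orthogonal complement of $v^\circ$, define

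$$H=\operatorname{diag}(Av^\circ)^{-1}AX,\qquad K=\operatorname{diag}(Bv^\circ)^{-1}BX,\qquad N=X^*X.$$

Choose $X$ so that $H^*\Pi H=\mathrm I$, and write $H^\dagger=H^*\Pi$. In the linear problem, $v^\circ_n=1$, the columns of $X$ span $\{v:v_n=0\}$, and we set $N=0$; there $K=0$ as well. In both cases,

$$e(v^\circ+Xc)=e(v^\circ)\,\frac{1+Hc}{1+Kc}. \tag{1.1}$$

At a fixed point, the linearization of the exact iteration is the real-linear map

$$Lc=c-(\mathrm I-N)^{-1}H^\dagger\operatorname{Re}\big((H-K)c\big).$$

**Definition 1.1 (Stable pair).** Let $\kappa\ge1$ and $0<\rho<1$. The pair $(w,v^\circ)$ is *$(\kappa,\rho)$-stable* if $\|N\|\le1-1/\kappa$, $\|\Pi^{1/2}K\|\le\kappa$, and $\|L^j\|\le\kappa\rho^j$ for all $j\ge0$.

This definition does not involve the sketch. If $v^\circ$ is the minimum singular vector of $W^{1/2}A$, then $H^\dagger\mathbf 1=0$ and $\|N\|=\sigma_n^2/\sigma_{n-1}^2$, so the first condition is a singular value gap. Real linear problems have $L=0$ and are always stable. A complex linear problem is stable for some $(\kappa,\rho)$ exactly when no nonzero $Hc$ is purely imaginary.

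We call a fixed point *attracting* if the solutions $v_t$ converge geometrically to its solution, up to sign, from all nearby initial weights. Write $S_I$ for the columns of $S$ indexed by a set $I$.

**Theorem 1.2 (Real data: Exactness).** Let $A,B,S$ be real. Let $w^\circ$ be supported on a set $I$ of $n$ rows with $A(I,:)$ invertible, and let $v^\circ$ solve the exact problem with these weights. Suppose that $Bv^\circ$ has no zero entries, and that $|e(v^\circ)|$ equals $E>0$ on $I$ and is less than $E$ elsewhere.

(a) In the linear problem, suppose only that $S_I$ has independent columns. Up to scale, exactly one weight vector with support $I$ makes sketch-and-solve return $v^\circ$. It is a fixed point, and it is attracting for all sufficiently small $\beta>0$.

(b) In either problem, suppose that $(w^\circ,v^\circ)$ is $(\kappa,\rho)$-stable, and put $\pi_{\min}=\min_{i\in I}\pi_i$. There are constants $\epsilon_0,C>0$ depending only on $\kappa,\rho$ such that the iteration with $\beta=1$ has an attracting fixed point with solution $v^\circ$ in each of the following cases:

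- whenever $\|S_I^*S_I-\mathrm I\|\le\epsilon_0\sqrt{\pi_{\min}}$;
- with 99% probability, when $S$ is Gaussian with $d\ge C\log(2n)/\pi_{\min}$.

In the linear problem, $v^\circ$ is the minimax solution, and the hypotheses describe the generic case of polynomial approximation. Part (a) needs no embedding property: a Gaussian sketch with $d=n$ rows suffices. When the extremal points are Chebyshev points, $\pi_{\min}=1/(2n-2)$, and part (b) needs $d=\mathcal O(n\log n)$.

The next result is global.

**Theorem 1.3 (Real data: No false limits).** Consider a real linear problem with $m>n$. Suppose that no error vector attains its maximum modulus at more than $n$ points, as is true for almost all data. Suppose that the minimax error vector $e^\star$ is strongly unique [NS63] with constant $\gamma\in(0,1]$:

$$\|e(v)\|_\infty\ge\|e^\star\|_\infty+\gamma\|e(v)-e^\star\|_\infty\quad\text{whenever }v_n=1.$$

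Let $S$ be real with $\|S_J^*S_J-\mathrm I\|\le\sqrt\gamma/2$ for all $|J|\le n$. Start from any positive weights, with any $\beta>0$. If the vectors $e(v_t)$ have no zero entries and converge, then their limit is $e^\star$.

A Gaussian sketch with $d=\mathcal O(n\log(\mathrm em/n)/\gamma)$ rows meets this condition with 99% probability.

In complex approximation, the minimax error curve is often nearly circular [Tre81], so the error is nearly level at every sample point. Our third theorem covers this situation and applies to sparse sketches.

**Theorem 1.4 (Nearly level errors: Convergence).** Let $w_0$ be positive, let $(w_0,v^\circ)$ be $(\kappa,\rho)$-stable, and fix $\rho_1\in(\rho,1)$. Let $\mu\ge1$ bound the squared row norms of $H$ and $K$. For some $E>0$, put

$$\delta=\big\|\log(|e(v^\circ)|/E)\big\|_\infty .$$

There are constants $\epsilon_0,C>0$ depending only on $\kappa,\rho,\rho_1$ with the following property. Suppose that $\sqrt\mu\,\|H^\dagger\mathbf 1\|\le\epsilon_0$, and that $S$ is Gaussian or a SparseStack of any sparsity, with $d\ge C\mu^2$. Then, with 99% probability,

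$$\left\|\frac{e(v_t)}{e(v^\circ)}-1\right\|_\infty\le\rho_1^{\,t}+C\sqrt\mu\,\delta\qquad\text{for all $t$ with }(t+1)\sqrt\mu\,\delta\le\epsilon_0.$$

The error floor does not depend on $d$. If $\delta=0$, the iteration converges to $v^\circ$ exactly. We can verify all the hypotheses in the classical setting for near-circularity.

**Corollary 1.5 (Rational approximation on a disk).** Let $f(x)=\sum_jf_jx^j$ be analytic near $0$, let $k\ge1$, and put $n=2k+2$. Suppose that the Hankel determinants $\det(f_{i+j-1})$ of orders $k$ and $k+1$ are nonzero. Let $E_h$ be the minimax error for approximating $f(hz)$ on $|z|\le1$ by rational functions of type $(k,k)$.

Run the iteration on the $m$th roots of unity, $m\ge2n$, in the monomial basis and from uniform weights. Use a Gaussian or SparseStack sketch with $d\ge Cn^2$, where $C$ is universal. There are constants $h_0,C_f$ depending only on $f$ and $k$ such that, for $0<h\le h_0$, with 99% probability the approximants $r_t$ satisfy

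$$\max_{|z|\le1}|f(hz)-r_t(z)|\le\big(1+0.6^t+C_fh^n\big)E_h\qquad\text{for all }t\le h^{-n}/C_f.$$

**Proposition 1.6 (Fresh sketches fail).** In the setting of Corollary 1.5, take any positive weights and an independent complex Gaussian sketch with $d\ge n$ rows. There is $c_n>0$ depending only on $n$ such that, with probability at least $1/2$, the sketch-and-solve approximant $r$ satisfies

$$\sup_{|z|=1}|f(hz)-r(z)|\ge\big(1+c_nd^{-1/2}-C_fh^n\big)E_h.$$

Thus an iterate computed with a fresh sketch needs $d$ of order $h^{-2n}$ to match what a frozen sketch achieves with $\mathcal O(n^2)$ rows.

These results have limitations. Theorems 1.2 and 1.4 are local, and Theorem 1.3 assumes convergence, so we do not prove convergence from arbitrary weights. Theorem 1.4 needs at least order $n^2$ rows, since $\mu\ge n-1$, whereas [EPN26] recommends between $2n$ and $4n$. We report no numerical experiments, and we have not checked stability for the two-circle example of that paper, which does not say whether its sketch was redrawn.

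### 1.3. Roadmap

Section 2 describes the sketches and the cost of the iteration. Section 3 proves the three theorems. Section 4 proves Corollary 1.5 and Proposition 1.6.

## 2. Choice of embedding and cost

A *Gaussian* sketch has independent centered real or complex normal entries of variance $1/d$. A *SparseStack* of sparsity $\zeta$ consists of $\zeta$ independent blocks of $d/\zeta$ rows. In each block, every column has one entry $\pm\zeta^{-1/2}$, with random sign and position [KN14]. We use two standard facts.

**Fact 2.1 (Second moments).** For either sketch and all $x,y\in\mathbb C^m$,

$$\mathbb E\,|x^*(S^*S-\mathrm I)y|^2\le2\|x\|^2\|y\|^2/d.$$

For a Gaussian sketch this is a fourth-moment calculation. For a single block with $d$ rows, the left side equals $d^{-1}\sum_{i<j}|\bar x_iy_j+\bar x_jy_i|^2$. A SparseStack averages $\zeta$ independent blocks.

**Fact 2.2 (Gaussian isometries [FR13, Ch. 9]).** Let $S$ be real Gaussian and $0<\eta<1$. There is a universal $C$ such that each of the following holds with probability at least $0.999$.

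- If $d\ge Cn/\eta^2$, then $\|S_I^*S_I-\mathrm I\|\le\eta$ for a fixed set $I$ of size $n$.
- If $d\ge Cn\log(\mathrm em/n)/\eta^2$, then this bound holds for all sets of size at most $n$.

With a SparseStack of constant sparsity, a step costs $\mathcal O(mn+dn^2)$ operations. It has no inner iteration and no product with $A^*$. When $\mu=\mathcal O(n)$, Theorem 1.4 reaches any relative accuracy $\varepsilon$ above twice its floor in $\mathcal O(\log(1/\varepsilon))$ steps of cost $\mathcal O(mn+n^4)$. A dense SVD costs $\mathcal O(mn^2)$ per step. Gaussian sketches are too expensive to apply and serve only as a model.

## 3. Theory

### 3.1. Background: The sketched problem in local coordinates

Given a pair $(w,v^\circ)$, let $\Theta=W^{1/2}\operatorname{diag}(Av^\circ)/\|W^{1/2}Av^\circ\|$, so that $\Theta^*\Theta=\Pi$. Define

$$\langle F,F'\rangle_\pi=F^*\Pi F',\qquad\langle F,F'\rangle_S=(S\Theta F)^*(S\Theta F').$$

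We allow matrix arguments, and $uH$ means $\operatorname{diag}(u)H$. Suppose that the weights are $wu^2$ with $u>0$, and write $v=\alpha v^\circ+Xc$. Sketch-and-solve then minimizes

$$\frac{\langle uY,uY\rangle_S}{|\alpha|^2+c^*Nc},\qquad Y=\alpha+Hc. \tag{3.1}$$

If $\lambda$ is the minimum value, every minimizer satisfies

$$\langle u,uY\rangle_S=\lambda\alpha,\qquad\langle uH,uY\rangle_S=\lambda Nc. \tag{3.2}$$

### 3.2. Proof of Theorem 1.2

We use the coordinates of $(w^\circ,v^\circ)$. Since $v^\circ$ solves the exact problem, $H^\dagger\mathbf 1=0$. The square matrix $[\mathbf 1,H]$ therefore has $\pi$-orthonormal columns.

For $i\in I$, let $s_i$ be column $i$ of $S$ multiplied by the sign of $(Av^\circ)_i$. These signs do not affect any hypothesis on $S$. The Gram matrix $G$ of the $s_i$ is positive definite, almost surely so in the Gaussian case. For weights $w^\circ u^2$, put $a=\sqrt\pi\,u$ and $P=\operatorname{diag}(a)\,G\operatorname{diag}(a)$. Then $\langle uF,uF'\rangle_S=F^*PF'$.

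**Step 1: The fixed point.** By (3.2), $v^\circ$ is stationary exactly when $H^*P\mathbf 1=0$. The kernel of $H^*$ is spanned by $\pi$, and $\mathbf 1^*P\mathbf 1>0$. After rescaling $a$, the condition becomes $P\mathbf 1=\pi$, that is,

$$a_i(Ga)_i=\pi_i\qquad(i\in I). \tag{3.3}$$

This is the matrix scaling problem of Marshall and Olkin [MO68]. Its positive solutions are the critical points of $\frac12a^*Ga-\sum_i\pi_i\log a_i$. That function is strictly convex and coercive on the positive orthant, so there is exactly one solution.

Fix this solution and put $T=H^*PH\succ0$. The quotient (3.1) becomes $(\alpha^2+c^*Tc)/(\alpha^2+c^*Nc)$. Hence $v^\circ$ is the unique minimizer provided that $T\succ N$, which we verify in Steps 3 and 4. Since $|e(v^\circ)|$ is constant on $I$, these weights are then a fixed point.

**Step 2: The linearization.** Up to scale, nearby weights are described by vectors $x\in\mathbb R^{n-1}$ and $y\in\mathbb R^{m-n}$. On $I$, we replace $a$ by $a\exp(Hx)$. Off $I$, we put $y_j=\sqrt{w_j}$.

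Because the minimum is simple, the minimizer $v^\circ+Xc$ is a smooth function of $(x,y)$ near the origin. Differentiate the second equation of (3.2) in $x$, using $P\mathbf 1=\pi$ and $\lambda=1$. To first order this gives $H^*(\Pi+P)Hx+(T-N)c=0$, and so

$$c=-(T-N)^{-1}(\mathrm I+T)x+\mathcal O(\|x\|^2+\|y\|).$$

Reweighting adds $\frac\beta2\log|e_i|$ to $\log a_i$. We rescale the weights to remove the $\pi$-mean of this increment. By (1.1), the update is

$$x\leftarrow J(T)x+\mathcal O(\|x\|^2+\|y\|),\qquad y_j\leftarrow y_j\Big(|e_j|\Big/\prod_{i\in I}|e_i|^{\pi_i}\Big)^{\beta/2},$$

where

$$J(T)=\mathrm I-\tfrac\beta2H^\dagger(H-K)(T-N)^{-1}(\mathrm I+T).$$

Near the origin, the factors multiplying the $y_j$ are bounded by a constant less than $1$. Suppose that $J(T)$ has spectral radius less than $1$, and choose a norm $\|\cdot\|'$ in which it is a strict contraction. For large enough $M$, each step near the origin reduces $\|x\|'+M\|y\|$ by a fixed factor. The fixed point is then attracting.

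**Step 3: Part (a).** Here $K=0$ and $N=0$, so $T\succ N$ and $J(T)=\mathrm I-\frac\beta2(\mathrm I+T^{-1})$. Its spectral radius is less than $1$ whenever $0<\beta<4/(1+\|T^{-1}\|)$.

**Step 4: Part (b).** For $\beta=1$, we have $J(\mathrm I)=(\mathrm I-N)L(\mathrm I-N)^{-1}$, and hence $\|J(\mathrm I)^j\|\le\kappa^2\rho^j$. Thus $J(\mathrm I)$ contracts the norm $\sup_j\rho^{-j}\|J(\mathrm I)^jx\|$ by the factor $\rho$. This norm is within a factor $\kappa^2$ of the Euclidean one.

If $\|T-\mathrm I\|\le1/(2\kappa)$, then $T\succ N$ and $\|J(T)-J(\mathrm I)\|\le C_\kappa\|T-\mathrm I\|$. It therefore suffices to make $\|T-\mathrm I\|$ smaller than a constant depending on $\kappa$ and $\rho$. We have

$$T=Q^*\operatorname{diag}(u)\,G\operatorname{diag}(u)\,Q,$$

where $Q=\Pi^{1/2}H$ has orthonormal columns. So it is enough to show, for a small fixed $\eta\le1/2$, that $\|G-\mathrm I\|\le\eta$ and $u_i=1+\mathcal O(\eta)$ for every $i$.

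The first bound holds by hypothesis or by Fact 2.2. For the second we use a leave-one-out argument, as in [EK13]. Define

$$\psi_i(\xi)=\min_{b_j>0}\ \Big\{\frac12\Big\|\xi s_i+\sum_{j\ne i}b_js_j\Big\|^2-\sum_{j\ne i}\pi_j\log b_j\Big\},\qquad\xi\in\mathbb R.$$

This function is smooth, by the implicit function theorem. The function $\psi_i(\xi)-\frac12(1-\eta)\xi^2$ is a partial minimum of a jointly convex function, so it is convex. The function $\psi_i(\xi)-\frac12\|s_i\|^2\xi^2$ is a minimum of affine functions, so it is concave. Hence $1-\eta\le\psi_i''\le1+\eta$.

The number $a_i$ minimizes $\psi_i(\xi)-\pi_i\log\xi$, so $a_i\psi_i'(a_i)=\pi_i$. Dividing by $\pi_i$ gives

$$\theta u_i^2+\frac{\psi_i'(0)}{\sqrt{\pi_i}}\,u_i=1\qquad\text{for some }\theta\in[1-\eta,1+\eta].$$

It remains to show that $|\psi_i'(0)|\le\eta\sqrt{\pi_i}$.

Let $(b_j)$ be the minimizer at $\xi=0$, and put $g=\sum_{j\ne i}b_js_j$. Then $\psi_i'(0)=s_i^*g$. Summing the optimality conditions $b_js_j^*g=\pi_j$ gives $\|g\|^2\le1$, and hence $\|b\|^2\le2$.

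In the deterministic case, $|s_i^*g|\le\sqrt2\,\|G-\mathrm I\|$, which suffices for small $\epsilon_0$. In the Gaussian case, $g$ is independent of $s_i$, so

$$\mathbb P\{|s_i^*g|>\eta\sqrt{\pi_i}\}\le2\exp(-d\eta^2\pi_i/2).$$

A union bound finishes the proof. The assumed bound on $d$ also covers Fact 2.2, since $1/\pi_{\min}\ge n$. ∎

### 3.3. Proof of Theorem 1.3

Let $e$ be the limit, and let $J$ be the set where $|e|$ attains its maximum $E$. Then $|J|\le n$ and $E>0$. For $i\in J$ and $j\notin J$, the ratio of weight $j$ to weight $i$ tends to $0$. So the normalized vectors $\sqrt{w_t}$ have a limit point $a\ge0$, a unit vector supported on $J$.

The difference $e(v_t)-e^\star$ lies in the span of the first $n-1$ columns of $A$. The normal equations therefore give

$$\big(SW_t^{1/2}(e(v_t)-e^\star)\big)^*SW_t^{1/2}e(v_t)=0.$$

Let $G$ be the Gram matrix of the columns of $S_J$ multiplied by the signs of the $e_i$. Passing to the limit and dividing by $E$, we obtain

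$$\sum_{i\in J}\Delta_iq_i=0,\qquad q_i=a_i(Ga)_i,\qquad\Delta_i=\operatorname{sign}(e_i)(e_i-e_i^\star).$$

Put $\Delta=E-\|e^\star\|_\infty\ge0$. Then $\Delta_i\ge\Delta$, and strong uniqueness gives $\Delta_i\le\Delta/\gamma$.

Write $b=(G-\mathrm I)a$, so that $\|b\|\le\sqrt\gamma/2$. The positive $q_i$ sum to at least $a^*Ga\ge1/2$. Since $q_i=a_i^2+a_ib_i\ge-b_i^2/4$, the negative $q_i$ sum to at least $-\gamma/16$. Consequently,

$$0\ge\frac\Delta2-\frac\Delta\gamma\cdot\frac\gamma{16}.$$

Thus $\Delta=0$, and $e=e^\star$ by strong uniqueness. ∎

### 3.4. Proof of Theorem 1.4

The weights depend on $S$, and sketches can fail on adaptively chosen inputs [HW13]. We handle this by proving one bound that covers every weight vector the iteration can reach. The construction uses tensor powers of the rows, as in sketches of polynomial kernels [ANW14].

Put $s=\sqrt\mu$ and $\ell=\log(|e(v^\circ)|/E)$. With $H_i$ and $K_i$ denoting rows, define

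$$\xi_i=5^{-1/2}\big(\ell_i/\delta,\ H_i/s,\ \overline{H_i}/s,\ K_i/s,\ \overline{K_i}/s\big),$$

where the first entry is $0$ if $\delta=0$. Then $\|\xi_i\|\le1$.

Let $\mathcal A\subseteq\mathbb C^m$ consist of the vectors that can be written as finite sums $F_i=\sum_{j\ge0}\xi_i^{\otimes j}U_j$ with coefficient vectors $U_j$. Define $\|F\|_{\mathcal A}$ as the infimum of $\sum_j2^j\|U_j\|$ over all such representations.

This norm dominates $\|F\|_\infty$. It is submultiplicative, because products correspond to tensor products. It is invariant under conjugation, because $\overline{\xi_i}$ is a fixed permutation of $\xi_i$. The algebra $\mathcal A$ is finite-dimensional, hence complete. Finally,

$$\|\mathbf 1\|_{\mathcal A}=1,\qquad\|\ell\|_{\mathcal A}\le5\delta,\qquad\|Hc\|_{\mathcal A},\ \|Kc\|_{\mathcal A}\le5s\|c\|.$$

**Lemma 3.1 (One sketch for the whole algebra).** With 99% probability, there is $\tau\le600/\sqrt d$ such that

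$$|\langle F,F'\rangle_S-\langle F,F'\rangle_\pi|\le\tau\|F\|_{\mathcal A}\|F'\|_{\mathcal A}\qquad\text{for all }F,F'\in\mathcal A.$$

*Proof.* Let $\Phi_j$ have rows $\Theta_{ii}\,\xi_i^{\otimes j}$, so that $\|\Phi_j\|_{\rm F}\le1$. Expanding $F$ and $F'$ shows that the inequality holds with

$$\tau=\sum_{j,l\ge0}2^{-j-l}\|\Phi_j^*(S^*S-\mathrm I)\Phi_l\|_{\rm F}.$$

By Fact 2.1, each Frobenius norm has mean square at most $2/d$. Hence $\mathbb E\,\tau\le4\sqrt{2/d}$, and Markov's inequality applies. ∎

From now on we assume this event. For $F\in\mathcal A$ and for coordinate vectors $c$, write

$$[\![F]\!]=\|F\|_{\mathcal A}+s\|F\|_\pi,\qquad[\![c]\!]=s\|c\|.$$

The symbols $\lesssim$ and $\mathcal O$ hide constants depending only on $\kappa,\rho,\rho_1$. The definitions give

$$[\![FF']\!]\le\|F\|_{\mathcal A}[\![F']\!],\qquad[\![Hc]\!]+[\![Kc]\!]\lesssim[\![c]\!],\qquad[\![H^\dagger F]\!]\le[\![F]\!],\qquad[\![\ell]\!]\le6s\delta.$$

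Put $\nu=\tau\mu+s\|H^\dagger\mathbf 1\|$. By the choice of $C$ and $\epsilon_0$, we can make $\nu$ as small as we wish.

**Lemma 3.2 (Response to a change of weights).** Let $\epsilon>0$ be a sufficiently small constant, and let $\nu\le\epsilon$. For real $\varphi\in\mathcal A$ with $[\![\varphi]\!]\le\epsilon$, the sketched problem with weights $w_0\exp(\varphi)$ has a unique solution $v^\circ+Xc(\varphi)$ up to scale, and $[\![c(\varphi)]\!]\lesssim\nu+[\![\varphi]\!]$. For two such vectors $\varphi$ and $\varphi'$,

$$[\![\,c(\varphi')-c(\varphi)+(\mathrm I-N)^{-1}H^\dagger(\varphi'-\varphi)\,]\!]\lesssim\epsilon\,[\![\varphi'-\varphi]\!]. \tag{3.4}$$

The right side of (3.4) has no additive term from the sketch. This is the only place where we need the two solves to use the same $S$.

*Proof.* Put $u=\exp(\varphi/2)$, so that $\|u\|_{\mathcal A}\lesssim1$ and $[\![u^2-1]\!]\lesssim[\![\varphi]\!]$. Lemma 3.1 gives

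$$\langle u,u\rangle_S=1+\mathcal O(\epsilon),\qquad T:=\langle uH,uH\rangle_S=\mathrm I+\mathcal O(\epsilon),$$

and

$$b:=\langle uH,u\rangle_S=H^\dagger\mathbf 1+H^\dagger(u^2-1)+\mathcal O(\tau s).$$

Hence $[\![b]\!]\lesssim\nu+[\![\varphi]\!]$. The minimum of (3.1) satisfies $\lambda\le\langle u,u\rangle_S$, so $T-\lambda N\succeq\mathrm I/(2\kappa)$ for small $\epsilon$.

By (3.2), every minimizer satisfies $(T-\lambda N)c=-\alpha b$. Thus $\alpha\ne0$, and we may take $\alpha=1$. Then $c$ is unique and $\|c\|\le2\kappa\|b\|$. This proves the first claim.

Eliminating $\lambda$ from (3.2) shows that $c(\varphi)$ is a zero of

$$R(\varphi,c)=\langle uH,uY\rangle_S-\langle u,uY\rangle_S\,Nc,\qquad Y=1+Hc.$$

We differentiate $R$ in a direction $(\chi,k)$, with $\chi$ real, at a point of the convex set where $[\![\varphi]\!]\le\epsilon$ and $[\![c]\!]\lesssim\epsilon$. The derivative of the first term is

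$$\tfrac12\langle\chi uH,uY\rangle_S+\tfrac12\langle uH,\chi uY\rangle_S+\langle uH,uHk\rangle_S.$$

Replacing $\langle\cdot,\cdot\rangle_S$ by $\langle\cdot,\cdot\rangle_\pi$ changes this vector by $\mathcal O(\tau s\|\chi\|_{\mathcal A}+\tau s^2\|k\|)$. After the replacement, it equals

$$H^\dagger(\chi u^2Y)+H^\dagger(u^2Hk)=H^\dagger\chi+k+\mathcal O(\epsilon)\,(\|\chi\|_\pi+\|k\|).$$

For the second term, $\langle u,uY\rangle_S=1+\mathcal O(\epsilon)$, and the derivative of this scalar is $\mathcal O(\|\chi\|_{\mathcal A}+[\![k]\!])$. That derivative multiplies $Nc$, where $[\![Nc]\!]\lesssim\epsilon$. Since $\tau s^2\le\epsilon$, these estimates combine to give

$$[\![\,DR[\chi,k]-H^\dagger\chi-(\mathrm I-N)k\,]\!]\lesssim\epsilon\,([\![\chi]\!]+[\![k]\!]).$$

Take $\chi=\varphi'-\varphi$ and $k=c(\varphi')-c(\varphi)$, and integrate along the segment joining the two zeros of $R$. We obtain

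$$[\![H^\dagger\chi+(\mathrm I-N)k]\!]\lesssim\epsilon\,([\![\chi]\!]+[\![k]\!]).$$

Because $\|(\mathrm I-N)^{-1}\|\le\kappa$, this first gives $[\![k]\!]\lesssim[\![\chi]\!]$ for small $\epsilon$, and then (3.4). ∎

We now follow the iteration. Write $w_t\propto w_0\exp(\varphi_t)$ with $\varphi_0=0$, and put $c_t=c(\varphi_t)$. Suppose that $[\![\varphi_j]\!]\le\epsilon$ for all $j\le t$. By (1.1) and the logarithm series in $\mathcal A$,

$$\varphi_{j+1}-\varphi_j=\ell+\operatorname{Re}\big((H-K)c_j\big)+Q_j,\qquad[\![Q_j]\!]\lesssim[\![c_j]\!]^2\lesssim\epsilon[\![c_j]\!]. \tag{3.5}$$

For $j<t$, substituting (3.5) into (3.4) gives

$$[\![c_{j+1}-Lc_j]\!]\lesssim\epsilon[\![c_j]\!]+s\delta.$$

The norm $|c|_L=\sup_j\rho^{-j}[\![L^jc]\!]$ lies between $[\![c]\!]$ and $\kappa[\![c]\!]$, and $L$ contracts it by the factor $\rho$. Fix $\epsilon$ so small that $|c_{j+1}|_L\le\rho_1|c_j|_L+\mathcal O(s\delta)$. Since $[\![c_0]\!]\lesssim\nu$, we obtain

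$$[\![c_j]\!]\lesssim\rho_1^{\,j}\nu+s\delta\qquad(j\le t). \tag{3.6}$$

Summing (3.5) now yields $[\![\varphi_{t+1}]\!]\lesssim\nu+(t+1)s\delta$. This is at most $\epsilon$ if $\nu$ and $\epsilon_0$ are small enough, which closes the induction.

Reducing $\nu$ and $\epsilon_0$ once more, (3.6) gives $[\![c_t]\!]\le\frac14\rho_1^{\,t}+\mathcal O(s\delta)\le\frac12$. The entries of $Hc_t$ and $Kc_t$ are at most $[\![c_t]\!]$ in modulus. So (1.1) gives

$$\|e(v_t)/e(v^\circ)-1\|_\infty\le4[\![c_t]\!]\le\rho_1^{\,t}+\mathcal O(s\delta).\qquad∎ \tag{3.7}$$

## 4. Application: Rational approximation

In this section, $Av$, $Bv$, $H$, and $K$ are viewed as functions of $z$ and are then sampled at the roots of unity. The $\mathcal O$-constants depend on $f$ and $k$, but not on $m$.

### 4.1. Proof of Corollary 1.5

**A basis.** The Hankel determinant of order $k+1$ is nonzero, so the map from $(p,q)$ to the first $n$ Taylor coefficients of $fq-p$ is invertible. Hence there are pairs $(p_j,q_j)$, $0\le j<n$, of polynomials of degree at most $k$ with

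$$fq_j-p_j=x^j+\mathcal O(x^n).$$

The determinant of order $k$ is nonzero, which forces $q_{n-1}(0)\ne0$.

Allow $h$ to be complex, and let $b_j$ be the coefficient vector of $h^j\big(p_{n-1-j}(hz),\,q_{n-1-j}(hz)\big)$. Uniformly on the unit disk,

$$h^{1-n}Ab_j=z^{n-1-j}+\mathcal O(h),\qquad Bb_0=q_{n-1}(0)+\mathcal O(h). \tag{4.1}$$

For $j\ge1$, both $b_j$ and $Bb_j$ are $\mathcal O(h)$. All these quantities are analytic in $h$.

**A nearly circular error curve.** Near-circularity is due to Trefethen [Tre81]; we include a short proof of the form we need. For $g\in\mathbb C^{n-1}$, put $v(g)=b_0+\sum_{j\ge1}g_jb_j$ and

$$\Lambda(h,g)=\log|h^{1-n}e(v(g))|.$$

This is a real-analytic map from a neighborhood of $(0,0)$ into the continuous functions on the unit circle. At $h=0$, its Fourier coefficient at $z^{-j}$ is $g_j/2+\mathcal O(\|g\|^2)$ for $1\le j<n$.

The implicit function theorem gives a unique real-analytic $g(h)=\mathcal O(h)$ for which these coefficients vanish. The coefficients at $z^j$ then vanish too, since $\Lambda$ is real. Write $\Lambda_h=\Lambda(h,g(h))$.

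For $|\omega|=1$, replacing $(h,g_j)$ by $(\omega h,\omega^{-j}g_j)$ replaces $z$ by $\omega z$. By uniqueness, $\Lambda_{\omega h}(z)=\Lambda_h(\omega z)$. So the coefficient of $h^a\bar h^b$ in the Taylor series of $\Lambda_h$ is a multiple of $z^{a-b}$.

If $a+b<n$, then $|a-b|<n$, and this coefficient must be constant in $z$. Therefore $\Lambda_h$ differs from a constant by $\mathcal O(|h|^n)$. Take $v^\circ$ to be $v(g(h))$, normalized. Then $\delta=\mathcal O(h^n)$ on the whole circle.

**Stability.** To form $X$, project $b_1,\dots,b_{n-1}$ onto the orthogonal complement of $v^\circ$ and divide by $\|v(g(h))\|$. The projection changes each vector by $\mathcal O(h)v^\circ$. By (4.1),

$$H=[z^{-1},\dots,z^{-(n-1)}]+\mathcal O(h),\qquad K=\mathcal O(h),\qquad N=\mathcal O(h^2),\qquad m\pi_i=1+\mathcal O(h). \tag{4.2}$$

The estimate for $K$ holds on the closed disk.

Since $m\ge2n$, the monomials $z^j$ with $|j|<n$ are orthonormal on the sample points. Thus $H^*\Pi H=\mathrm I+\mathcal O(h)$, and normalizing $X$ preserves (4.2). The same orthogonality gives $H^\dagger\mathbf 1=\mathcal O(h)$ and $H^\dagger\overline H=\mathcal O(h)$. Hence $L=\frac12\mathrm I+\mathcal O(h)$.

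For small $h$, the pair is therefore $(2,0.55)$-stable, and we may take $\mu=n$. Theorem 1.4 applies with $\rho_1=0.6$ and universal constants. The row bounds hold on the whole circle, and so (3.7) does too. The denominators $Bv^\circ(1+Kc_t)$ have no zeros in the disk, so the maximum principle extends the resulting bound on $|e(v_t)|$ to the disk.

**Comparison with the minimax error.** Let $r^\circ$ be the approximant given by $v^\circ$. By (4.1), its error has winding number $n-1=2k+1$ on the circle. Suppose that a type $(k,k)$ approximant $r$ had error less than $\min_{|z|=1}|e(v^\circ)|$ on the disk. By Rouché's theorem, $r-r^\circ$ would have $2k+1$ zeros in the disk. Its numerator has degree at most $2k$, so this is impossible. Hence

$$E\mathrm e^{-\delta}\le E_h\le E\mathrm e^{\delta}. \tag{4.3}$$

Combining (3.7) and (4.3) proves the corollary. ∎

The proof also applies to $S=\mathrm I$ with $m=2n$. So on small disks, even a short matrix resolves the near-circular error curve. The corollary is best read as a case in which every hypothesis can be checked. For the real problems of Theorem 1.2, the extremal points are not known in advance and cannot simply be subsampled.

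### 4.2. Proof of Proposition 1.6

Keep $v^\circ,X,H,K,N$ from above, and write the output as $\alpha v^\circ+Xc$. Put $\theta=c_n/\sqrt d$, with $c_n$ small. Let $\mathcal E$ be the event that

$$|\alpha+Hc|\le(1+\theta)|\alpha+Kc|\quad\text{on the unit circle}. \tag{4.4}$$

Outside $\mathcal E$, the error exceeds $(1+\theta)|e(v^\circ)|$ somewhere on the circle, and (4.3) gives the claimed bound. It suffices to show that $\mathbb P(\mathcal E)\le1/2$.

**On $\mathcal E$, the vector $c$ is small.** Square (4.4) and integrate over the circle. By (4.2), this shows that $\alpha\ne0$ and, after scaling to $\alpha=1$, that $\|c\|^2=\mathcal O(\theta+h)$. Expanding the square of (4.4) pointwise then gives

$$2\operatorname{Re}\sum_jc_jz^{-j}\le3\theta+C_n\|c\|^2+\mathcal O(h)\|c\|,$$

where $C_n$ depends only on $n$.

A real trigonometric polynomial with mean zero has maximum at least the modulus of each Fourier coefficient. So the left side is at least $\|c\|/\sqrt n$ somewhere. For small $c_n$ and $h$, it follows that $\|c\|\le6\sqrt n\,\theta$.

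**A fresh sketch makes $c$ large.** Form $\Theta$ from the current weights, and write $S\Theta[\mathbf 1,H]=[y,Z]$. With $\alpha=1$, equation (3.2) reads $Z^*(y+Zc)=\lambda Nc$, where $\lambda\le\|y\|^2$. Therefore

$$\|Z^*y\|\le\|[y,Z]\|_{\rm F}^2\,\|c\|. \tag{4.5}$$

Markov's inequality gives $\|[y,Z]\|_{\rm F}^2\le20n$ with probability at least $0.9$. Also, $\|y\|^2\ge1/10$ with probability at least $0.9$.

Condition on $y$. The first entry of $Z^*y$ is Gaussian, with mean $b\|y\|^2$ and variance $\sigma^2\|y\|^2/d$. Here $|b|^2+\sigma^2$ is the squared norm of the first column of $\Theta H$, which is at least $1/2$ by (4.2). When $\|y\|^2\ge1/10$, the second moment of this entry is thus at least $1/(200d)$. Its modulus then exceeds $c'/\sqrt d$ with probability at least $0.9$, for a universal $c'>0$.

These three events hold together with probability at least $0.7$. If $\mathcal E$ also holds, (4.5) gives $\|c\|\ge c'/(20n\sqrt d)$. For small $c_n$, this contradicts $\|c\|\le6\sqrt n\,\theta$. Hence $\mathbb P(\mathcal E)\le0.3$. ∎

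## 5. Conclusion

Inside Lawson's iteration, the distortion of a sketch need not limit the accuracy of sketch-and-solve. A frozen sketch changes the weights at which the error becomes level, but under the stated stability conditions it leaves the approximant unchanged. A fresh sketch introduces a new error at each step, which the weights cannot anticipate.

Three questions remain. The first is whether the frozen-sketch iteration converges from arbitrary weights for real linear problems; Theorem 1.3 identifies the only possible limit. The second is whether the $\mu^2$ rows of Theorem 1.4 can be reduced to nearly $\mu$, as Theorem 1.2 suggests. The third is how the method performs in floating-point arithmetic with barycentric bases.
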